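# A one-step proof of the dimension-free equivalence of Besov smoothness and wavelet sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elisha and Dekel [1] proved that the Besov smoothness of a function over a Random Forest is equivalent to the sparsity of its geometric wavelets, with constants independent of the dimension. We show that both halves of this equivalence follow from the triangle inequality, applied to a single identity between a node and its parent. The proof treats all exponents together and gives explicit constants. We also give a short proof of the accompanying Jackson estimate.

## 1 Introduction

The subject of this paper is the main theorem of Elisha and Dekel [1, Theorem 3.7]. They measure how well the classes are clustered in a layer of a neural network by growing a Random Forest (RF) on that layer and estimating a Besov smoothness index. Layers have different dimensions, so comparing them requires estimates that do not depend on the dimension. Their theorem supplies one: the Besov semi-norm $B$ of a function is equivalent to the $l_\tau$ norm $N$ of its sequence of wavelet norms, uniformly in the dimension.

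In [1], the bound $N\le CB$ comes from the triangle inequality. The converse has a separate proof in four steps:

1. Expand the error at each node into the wavelets of all its descendants.
2. Move the power $\tau$ inside this infinite sum.
3. Exchange the sums over ancestors and descendants.
4. Sum a geometric series over the ancestors of each node.

This is written out for $\tau\le1$, and the remaining case is described as similar. That case needs an additional argument in step 2, such as a weighted Hölder inequality (see Section 4).

We show that all four steps can be dropped, because the triangle inequality that gives the easy half also gives the converse.

A familiar example shows why. Take a finite tree on $\Omega_0=[0,1]^n$ in which every split halves the volume, and a function $f$ that is constant on each leaf. Let $V(\Omega)$ be the integral over $\Omega$ of the squared deviation of $f$ from its mean there. When $\Omega$ splits into $\Omega'$ and $\Omega''$, the analysis of variance gives
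$$V(\Omega)=V(\Omega')+V(\Omega'')+\|\psi_{\Omega'}\|_2^2+\|\psi_{\Omega''}\|_2^2,$$
where the wavelets $\psi$ record the change of mean from parent to child. For $\tau=2$ the two quantities to be compared are
$$B^2=\sum_\Omega|\Omega|^{-2\alpha}V(\Omega),\qquad N^2=\sum_{\Omega\ne\Omega_0}|\Omega|^{-2\alpha}\|\psi_\Omega\|_2^2.$$
Multiply the identity by the children's weight, $4^\alpha|\Omega|^{-2\alpha}$, and add over all splits:
$$4^\alpha B^2=B^2-V(\Omega_0)+N^2 .$$
The semi-norm appears on both sides, with the larger coefficient on the left. Hence $(4^\alpha-1)B^2\le N^2\le 4^\alpha B^2$. The general proof is this computation with the triangle inequality in place of orthogonality, followed by Fatou's lemma for infinite trees.

Equivalences of this type go back to Karaivanov and Petrushev [2] for nested triangulations and to Dekel and Leviatan [3] for binary space partitions. They were brought to forests in [4], transferred to graphs by Erb [5], and applied to the analysis of networks by Ben-Shaul and Dekel [6]. The closest work, and the simplest earlier proof of the dimension-free theorem that we know, is the appendix of [1]. Our proof of the easy half is the same as theirs. Absorbing a term into the other side of an inequality is a classical device, used for example in Elliott's proof of Hardy's inequality [7, Theorem 326]. Our contribution is the observation that it makes a separate argument for the converse unnecessary. For the Jackson estimate we borrow Hedberg's idea [8] of splitting a sum at a scale that depends on the point.

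Section 2 fixes the notation and hypotheses. Section 3 proves the Jackson estimate and states the equivalence, Theorem 3.3. Section 4 gives three examples, and Section 5 concludes. The proof of Theorem 3.3 is in the Appendix. It uses neither the Jackson estimate nor any result from the references.

## 2 Geometric wavelets of trees and forests

Let $\Omega_0\subset\mathbb R^n$ be a bounded convex domain and let $f:\Omega_0\to\mathbb R^{L-1}$ be integrable. We write $|v|$ for the Euclidean norm of a vector, $|\Omega|$ for the volume of a set, and $E_\Omega$ for the mean of $f$ over $\Omega$.

A **tree** $\mathcal T$, finite or infinite, has root $\Omega_0$. Each node is either a leaf or is partitioned into two measurable children, for instance by a hyperplane. We assume that there is $0<\rho<1$ such that every child $\Omega'$ of a node $\Omega$ satisfies $|\Omega'|\le\rho|\Omega|$. Applying this to both children gives
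$$(1-\rho)|\Omega|\le|\Omega'|\le\rho|\Omega|. \tag{2.1}$$

The **geometric wavelet** of a child $\Omega'$ of $\Omega$ is
$$\psi_{\Omega'}:=\mathbf 1_{\Omega'}\,(E_{\Omega'}-E_\Omega). \tag{2.2}$$
This is the piecewise constant case, called order $r=1$ in [1].

Let $\mathcal T^m$ be the finite tree formed by the levels $0,\dots,m$, and put
$$S_mf:=E_{\Omega_0}+\sum_{\Omega\in\mathcal T^m,\ \Omega\ne\Omega_0}\psi_\Omega .$$
The sum telescopes, so $S_mf=E_\Omega$ on each leaf $\Omega$ of $\mathcal T^m$. In particular, $S_mf$ and $f$ have the same mean on every node of $\mathcal T^m$.

We assume that $f$ is the sum of its wavelet series, in the weak sense that
$$S_mf\to f\quad\text{in measure}. \tag{2.3}$$
Convergence in any $L_p$, or almost everywhere, is enough. Note that (2.3) forces $f=E_\Omega$ a.e. on every leaf $\Omega$ of $\mathcal T$.

A **forest** is a family $\mathcal F=\{\mathcal T_j\}_{j=1}^J$ of such trees, with a common $\rho$ and weights $1/J$. Nodes of different trees are counted separately.

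Our two assumptions are those of [1], where they appear as (3.7) and (2.4). They are not repeated in the statement of Theorem 3.7 there, but its proof uses both.

## 3 Dimension-free function space theory

Fix $0<p<\infty$ and $\alpha>0$, and define $\tau$ by $1/\tau=\alpha+1/p$. Since $\psi_\Omega$ is constant on $\Omega$ and zero elsewhere,
$$\|\psi_\Omega\|_p=|\Omega|^{-\alpha}\|\psi_\Omega\|_\tau . \tag{3.1}$$
The **$\tau$-sparsity** of $f$ over a tree and over a forest is
$$N_\tau(f,\mathcal T):=\Big(\sum_{\Omega\in\mathcal T,\ \Omega\ne\Omega_0}\|\psi_\Omega\|_p^\tau\Big)^{1/\tau},\qquad N_\tau(f,\mathcal F):=\frac1J\Big(\sum_{j=1}^JN_\tau(f,\mathcal T_j)^\tau\Big)^{1/\tau}.$$

Sparsity controls the error of greedy approximation. Suppose that $N_\tau(f,\mathcal F)<\infty$. Let $f_M$ be $E_{\Omega_0}$ plus $1/J$ times the sum of the $M$ wavelets of the forest with the largest $L_p$ norms, or of all of them if there are fewer. The root mean is always kept, because $N_\tau$ does not see it. The following estimate is from [4] and [1, Theorem 3.4].

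**Theorem 3.1.** *If $N_\tau(f,\mathcal F)<\infty$, then for every $M\ge1$,*
$$\|f-f_M\|_p\le C_0\,JM^{-\alpha}N_\tau(f,\mathcal F),\qquad C_0:=\frac1{1-\rho^{1/p}}+\frac1{1-\rho^{\alpha}}.$$

*Proof.* Put $A:=JN_\tau(f,\mathcal F)$, which we may assume is positive, and $\varepsilon:=M^{-1/\tau}A$. Let $\Lambda$ be the set of discarded nodes. For $\Omega\in\Lambda$ we have $\|\psi_\Omega\|_p\le\varepsilon$, that is, $|\psi_\Omega|\le u_\Omega:=\varepsilon|\Omega|^{-1/p}$. Define $h\ge0$ by
$$h^p:=\sum_{\Omega\in\Lambda}u_\Omega^{p-\tau}|\psi_\Omega|^\tau .$$
By (3.1), $\|h\|_p^p\le\varepsilon^{p-\tau}A^\tau=(M^{-\alpha}A)^p$. It therefore suffices to show that $|f-f_M|\le C_0h$ a.e.

Where $h=0$, all discarded wavelets vanish. Fix $x$ with $0<h(x)<\infty$ and set $t_\Omega:=u_\Omega/h(x)$. For $\Omega\in\Lambda$, the bounds $|\psi_\Omega|\le u_\Omega$ and $u_\Omega^{p-\tau}|\psi_\Omega|^\tau\le h^p$ give
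$$|\psi_\Omega(x)|\le h(x)\min\big(t_\Omega,\ t_\Omega^{-\alpha p}\big). \tag{3.2}$$
In each tree, $t_\Omega$ grows by a factor of at least $\rho^{-1/p}$ at every step down the branch containing $x$. Summing separately over $t_\Omega\le1$ and $t_\Omega>1$ shows that the absolute values of the discarded wavelets of that tree add up to at most $C_0h(x)$. By (2.3), averaging over the trees gives $|f-f_M|\le C_0h$ a.e. ∎

**Remark.** The proof extends to the wavelets of order $r>1$ of [1], where the nodes are convex and the means are replaced by real polynomials of degree less than $r$. For such a polynomial $P$ on a bounded convex domain $\Omega$,
$$|\Omega|\int_\Omega|P|^{2p}\le K\Big(\int_\Omega|P|^p\Big)^2,$$
with $K=K(p,r)$ independent of $n$ and $\Omega$. This follows from the $L^q$ estimates in [9, §2] and Chebyshev's inequality. Add $\sum_{\Omega\in\Lambda}u_\Omega^{-p}|\psi_\Omega|^{2p}$ to the definition of $h^p$. By Hölder's inequality, (3.1) holds with "$\ge$", so $\|h\|_p^p\le(1+K)\varepsilon^{p-\tau}A^\tau$. The new terms give (3.2) with $\min(t_\Omega^{1/2},t_\Omega^{-\alpha p})$, which is summed in the same way. The constant then depends only on $p,\alpha,\rho,r$, whereas the one in [1] for $r>1$ also depends on $n$.

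We now turn to smoothness, with the definitions of [1].

**Definition 3.2.** The averaged modulus of $f$ on $\Omega$ is
$$w_1(f,\Omega)_\tau:=\Big(\int_\Omega|f-E_\Omega|^\tau\Big)^{1/\tau}.$$
The Besov semi-norms over a tree and over a forest are
$$|f|_{\tilde B^{\alpha,1}_\tau(\mathcal T)}:=\Big(\sum_{\Omega\in\mathcal T}|\Omega|^{-\alpha\tau}w_1(f,\Omega)_\tau^\tau\Big)^{1/\tau},\qquad |f|_{\tilde B^{\alpha,1}_\tau(\mathcal F)}:=\frac1J\Big(\sum_{j=1}^J|f|^\tau_{\tilde B^{\alpha,1}_\tau(\mathcal T_j)}\Big)^{1/\tau}.$$

The main result is [1, Theorem 3.7], here with explicit constants.

**Theorem 3.3.** *Let $f$ and $\mathcal F$ be as in Section 2. Let $0<p<\infty$, $\alpha>0$, $1/\tau=\alpha+1/p$ and $q:=\min(1,\tau)$. Then, with infinite values allowed,*
$$C_1\,|f|_{\tilde B^{\alpha,1}_\tau(\mathcal F)}\le N_\tau(f,\mathcal F)\le C_2\,|f|_{\tilde B^{\alpha,1}_\tau(\mathcal F)}, \tag{3.3}$$
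*where*
$$C_1:=\big(\rho^{-\alpha q}-1\big)^{1/q},\qquad C_2:=\big((1-\rho)^{-\alpha q}+1\big)^{1/q}.$$
*In particular, the constants do not depend on $n$, $L$ or $J$.*

*Proof.* The proof is given in the Appendix. ∎

For $f$ with finite semi-norm, Theorems 3.1 and 3.3 combine to give the dimension-free estimate on which the numerical method of [1] is based:
$$\|f-f_M\|_p\le C_0C_2\,JM^{-\alpha}\,|f|_{\tilde B^{\alpha,1}_\tau(\mathcal F)} .$$

**Remark.** Summing by levels in (2.3) is no restriction. The right-hand inequality in (3.3) does not use (2.3) at all. For the left-hand one we may assume that $N_\tau(f,\mathcal F)<\infty$. Then $\sum_\Omega|\Omega|^{-\alpha\tau}|\psi_\Omega|^\tau$ is integrable by (3.1), so $|\psi_\Omega(x)|\le c(x)|\Omega|^\alpha$ with $c(x)<\infty$ a.e. By (2.1), the wavelet series converges absolutely a.e., and its order is irrelevant.

## 4 Examples

### 4.1 The wavelet expansion must be assumed

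On $[0,1]^2$, let the tree repeatedly bisect the first coordinate, and let $f(x)=x_2$. Every mean equals $1/2$, so the sparsity is zero, while the semi-norm is not. Thus (2.3) cannot be omitted from Theorem 3.3.

### 4.2 The lower constant

Take the dyadic tree on $[0,1]$, so that $\rho=1/2$. Let $f$ equal $1$ and $-1$ on two sibling intervals of level $m$, and $0$ elsewhere. Only these two intervals have nonzero wavelets, and only their $m$ ancestors have nonzero moduli. Hence
$$N_\tau(f,\mathcal T)^\tau=2^{1-m}\,2^{m\alpha\tau},\qquad |f|^\tau_{\tilde B^{\alpha,1}_\tau(\mathcal T)}=2^{1-m}\sum_{k=0}^{m-1}2^{k\alpha\tau}.$$
The ratio tends to $2^{\alpha\tau}-1$ as $m\to\infty$. So $C_1$ is best possible when $\rho=1/2$ and $\tau\le1$. For $\tau\le1$, the same constant is implicit in the geometric series of [1].

### 4.3 Large exponents

Steps 1 and 2 of the proof in [1] establish, for $\tau\le1$,
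$$w_1(f,\Omega)_\tau^\tau\le\sum_{\Omega'\in\mathcal T,\ \Omega'\subsetneq\Omega}\|\psi_{\Omega'}\|_\tau^\tau .$$
For $\tau>2$ this fails, even with a constant factor. On the dyadic tree, take $\Omega=[0,1]$ and let $f$ be the sum of the first $m$ Rademacher functions. The right side equals $m$, while the left side is at least $\|f\|_2^\tau=m^{\tau/2}$. A proof by expansion over descendants therefore needs a different estimate to reach all $\tau$. The proof in the Appendix needs no change.

## 5 Conclusion

The equivalence of smoothness and sparsity rests on two facts. The error at a parent is the error at its child plus a wavelet, and the child's weight exceeds the parent's by a factor bounded away from $1$ and $\infty$. No geometry of $\mathbb R^n$ enters, which explains why the dimension is absent from the constants. For the same reason, the proof applies unchanged when volumes, means and norms are all taken with respect to another finite measure, such as the counting measure of a training set.

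## Appendix: Proof of Theorem 3.3

It is enough to treat one tree, since (3.3) then follows by adding $\tau$-th powers. Write $B:=|f|_{\tilde B^{\alpha,1}_\tau(\mathcal T)}$ and $N:=N_\tau(f,\mathcal T)$.

For a family of functions $g=\{g_{\Omega'}\}$ indexed by the non-root nodes, put
$$\|g\|_*:=\Big(\sum_{\Omega'\ne\Omega_0}|\Omega'|^{-\alpha\tau}\int_{\Omega'}|g_{\Omega'}|^\tau\Big)^{1/\tau}.$$
This is a weighted $L_\tau$ quasi-norm on the disjoint union of the nodes, so $\|\cdot\|_*^q$ satisfies the triangle inequality. On each node $\Omega'$, with parent $\Omega$,
$$\underbrace{f-E_\Omega}_{a_{\Omega'}}=\underbrace{f-E_{\Omega'}}_{b_{\Omega'}}+\ \psi_{\Omega'} .$$
The three families satisfy
$$\|\psi\|_*=N,\qquad \|b\|_*\le B,\qquad \rho^{-\alpha}B\le\|a\|_*\le(1-\rho)^{-\alpha}B .$$
The first relation is (3.1). The second holds because $\|b\|_*^\tau$ is the sum defining $B^\tau$ without its root term. For the third, the integrals of $|f-E_\Omega|^\tau$ over the two children of $\Omega$ add up to $w_1(f,\Omega)_\tau^\tau$. By (2.1), each child's weight lies between $\rho^{-\alpha\tau}$ and $(1-\rho)^{-\alpha\tau}$ times $|\Omega|^{-\alpha\tau}$. Now sum over the parents $\Omega$, noting for the lower bound that leaves contribute nothing to $B$, by (2.3).

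The triangle inequality, applied to $\psi=a-b$ and to $a=b+\psi$, gives
$$N^q\le(1-\rho)^{-\alpha q}B^q+B^q,\qquad\qquad \rho^{-\alpha q}B^q\le B^q+N^q .$$
The first inequality is $N\le C_2B$. If $B<\infty$, subtracting $B^q$ in the second gives $C_1B\le N$.

To remove the finiteness assumption, apply this last bound to the step function $S_mf$ on the finite tree $\mathcal T^m$. Its semi-norm is finite, and its means and wavelets there are those of $f$. Hence
$$C_1^\tau\sum_{\Omega\in\mathcal T^m}|\Omega|^{-\alpha\tau}\int_\Omega|S_mf-E_\Omega|^\tau\le N^\tau .$$
By (2.3), $S_mf\to f$ a.e. along a subsequence, and Fatou's lemma gives $C_1B\le N$. ∎

## References

[1] O. Elisha and S. Dekel, "Function space analysis of deep learning representation layers," arXiv:1710.03263, 2017.

[2] B. Karaivanov and P. Petrushev, "Nonlinear piecewise polynomial approximation beyond Besov spaces," *Appl. Comput. Harmon. Anal.*, vol. 15, pp. 177–223, 2003.

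[3] S. Dekel and D. Leviatan, "Adaptive multivariate approximation using binary space partitions and geometric wavelets," *SIAM J. Numer. Anal.*, vol. 43, pp. 707–732, 2005.

[4] O. Elisha and S. Dekel, "Wavelet decompositions of Random Forests – smoothness analysis, sparse approximation and applications," *J. Mach. Learn. Res.*, vol. 17, no. 198, pp. 1–38, 2016.

[5] W. Erb, "Graph wedgelets: Adaptive data compression on graphs based on binary wedge partitioning trees and geometric wavelets," arXiv:2110.08843, 2021.

[6] I. Ben-Shaul and S. Dekel, "Sparsity-Probe: Analysis tool for deep learning models," arXiv:2105.06849, 2021.

[7] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[8] L. I. Hedberg, "On certain convolution inequalities," *Proc. Amer. Math. Soc.*, vol. 36, pp. 505–510, 1972.

[9] F. Nazarov, M. Sodin and A. Volberg, "The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions," arXiv:math/0108212; published in *St. Petersburg Math. J.*, vol. 14, 2003.
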